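\documentclass[a4paper,fontsize=10pt]{scrartcl}
\usepackage[english]{babel}
\usepackage[left=3.5cm,top=3cm,right=3.5cm,bottom=4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{A short proof of the duality for robust risk aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent\textbf{Abstract.}
Eckstein, Kupper and Pohl established a dual formula for the largest expectation of a function over all distributions with given marginals, when the cost of transportation from a reference distribution is constrained or penalized. We prove their theorem, including the existence of a worst case distribution, by one separation of convex sets in a Euclidean space and one passage to a weak limit. No transport duality, minimax theorem, representation theorem for functionals or measurable selection is used, and upper semicontinuous functions are handled directly. The proof also removes the assumption that the growth function has compact sublevel sets or the underlying spaces are Euclidean.
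\end{abstract}

\section{Introduction}

\subsection{Motivation}

A firm that adds up several risks usually knows the distribution of each of them much better than it knows their dependence. A natural response is to keep the marginal distributions fixed and to compute the worst outcome among the joint distributions near a reference model. \citet{EKP} measure nearness by a cost of transportation, and they solve the resulting problem numerically through its dual. Their Theorem~1, which states that there is no duality gap, is the basis of this method.

The theorem combines the duality of multi-marginal transport with the duality for Wasserstein neighborhoods, and its original proof draws on the theory of both. This suggests the following question:
\begin{center}
Can the combined duality be proved directly, without knowing either of its two parts?
\end{center}
We show that it can. The argument needs only a separating hyperplane in $\R^m$ and the basic facts on weak convergence of probability measures.

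\subsection{Overview}

Let $\bar\mu$ be a probability measure on $X=X_1\times\dots\times X_d$ with marginals $\bar\mu_1,\dots,\bar\mu_d$. The primal problem is to maximize
\[
\int_X f\,d\mu-\varphi(d_c(\bar\mu,\mu))
\]
over all $\mu$ with these marginals. Here $d_c$ is the optimal transport cost for a cost function $c$, and $\varphi$ is a convex penalty. The dual problem is a minimization over a number $\lambda\ge0$ and functions $h_i$ on $X_i$. Its value $D$ is easily seen to be an upper bound for the primal problem, so the task is to find a measure that reaches $D$.

We first ask for much less. We look for a finitely supported measure on $X\times X$ which reaches $D$ up to an error $1/n$, and which passes the first $n$ of a list of tests for the marginals up to the same error. Such a measure exists if a certain convex hull in $\R^{n+2}$ meets an open orthant. If the two sets were disjoint, the coefficients of a separating hyperplane would form a dual point $(\lambda,h_1,\dots,h_d)$ with value below $D$, which is impossible. As $n\to\infty$, the marginals of the measures so obtained converge. The measures are therefore tight, and any limit point yields a maximizer.

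Two choices keep the argument short. Firstly, we relax all marginal constraints, including the requirement that the transport starts from $\bar\mu$. Every Dirac measure is then admitted, so separation gives a \emph{pointwise} inequality, and no supremum has to be exchanged with an integral. Secondly, we allow an error in every constraint and compare with $D$ itself. Hence the relaxed problems never have to be solved, no constraint qualification arises, and duality and attainment come out together.

Section~\ref{ssec:literature} compares this argument with earlier ones and names the sources of its ingredients. Section~\ref{ssec:duality} contains the theorem and its proof. Section~\ref{ssec:networks} records a by-product on neural networks.

\subsection{Related literature}
\label{ssec:literature}

Three lines of work are relevant: duality for robust risk aggregation, short proofs of neighboring dualities, and the theory of moment problems.

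\subsubsection*{Robust risk aggregation}
The dual formula for a constraint $d_c(\bar\mu,\mu)\le\rho$ is due to \citet{GK17}, who treat subsets of $\R^d$ under a growth condition tying $f$ to $c$. The general statement is that of \citet{EKP}, and theirs is the only proof of it that we know in the literature. They write the dual value as the inf-convolution of two functionals of $f$. They show that the first is continuous from above, with separate estimates for two classes of spaces, and they compute convex conjugates over continuous and over upper semicontinuous functions, using a result of \citet{BDT}. The conclusion then follows from a representation theorem for increasing convex functionals of \citet{BCK}. None of these steps occurs below.

\subsubsection*{Short proofs of neighboring dualities}
Without marginal constraints, the duality was proved by \citet{BM}, \citet{GK23} and \citet{BDT}. A short proof, which covers merely measurable data, was given by \citet{ZYG}. It combines a Legendre transform in the radius with an interchangeability principle, which is verified through measurable projection and selection. It does not produce the functions $h_i$.

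Without the transport penalty, the statement is the multi-marginal duality of \citet{Kel}. For two marginals, \citet{Edw} gave a simple proof based on the Hahn--Banach theorem and properties of Radon measures, followed by an approximation of semicontinuous costs by continuous ones.

One can also deduce the theorem of \citet{EKP} from a minimax theorem in $\lambda$ together with Kellerer's duality for $d+1$ marginals. That route is brief only because it quotes the case $c=0$ of the theorem itself, see Corollary~\ref{cor:MOT}. Written out, it consists of a proof of transport duality, a minimax theorem, and the compactness and semicontinuity arguments needed to apply the latter. Our proof keeps the last of these three parts and replaces the other two by a single separation in finite dimensions.

\subsubsection*{Moment problems}
The devices we use are classical. Separating the convex hull of the range of finitely many functions is the geometric method for moment problems of \citet{Isii} and \citet{Kem68}; for infinitely many moment conditions see \citet{Kem83}. Separation from an orthant is the usual proof of theorems of the alternative, as in \citet{FGH}. The combination of separation with tightness obtained from converging marginals goes back at least to \citet{Str}, who separates in a space of measures. The auxiliary function $g$ in our proof corresponds to the one in the dual problem of \citet{BM} and in the numerical scheme of \citet{EKP}.

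Closest in method is the work on replacing marginal constraints by finitely many test functions. \citet{ACEL} show that such relaxations have finitely supported optimizers and converge to the transport problem; see also \citet{NX}. \citet{DNP} prove $\Gamma$-convergence in a general framework with a coercive constraint. They also obtain duality for each relaxed problem from the Fenchel--Rockafellar theorem, under a full-support condition. Our contribution is to arrange these ideas so that no theory of the relaxed problems is required, and so that one hyperplane delivers $\lambda$, the conjugate of $\varphi$ and all the $h_i$ at once.

\section{Results}

\subsection{Duality}
\label{ssec:duality}

For a Polish space $E$, we write $\mathcal P(E)$ for its Borel probability measures and $C_b(E)$ for its bounded continuous real functions. Let $X_1,\dots,X_d$ be Polish spaces, let $X=X_1\times\dots\times X_d$, and let $\bar\mu\in\mathcal P(X)$ have marginals $\bar\mu_1,\dots,\bar\mu_d$. The measures in $\mathcal P(X)$ with these marginals form the set $\Pi(\bar\mu_1,\dots,\bar\mu_d)$. Likewise, $\Pi(\bar\mu,\mu)$ consists of the measures in $\mathcal P(X\times X)$ with marginals $\bar\mu$ and $\mu$. The cost function $c\colon X\times X\to[0,\infty)$ is continuous and vanishes on the diagonal, and
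\[
d_c(\bar\mu,\mu):=\inf_{\pi\in\Pi(\bar\mu,\mu)}\int_{X\times X}c\,d\pi .
\]
For each $i$, let $\kappa_i\colon X_i\to[1,\infty)$ be continuous and $\bar\mu_i$-integrable, and put $\kappa(x):=\sum_{i=1}^d\kappa_i(x_i)$. The space $C_{\kappa_i}(X_i)$ consists of the continuous $h_i\colon X_i\to\R$ with $h_i/\kappa_i$ bounded, and $U_\kappa(X)$ consists of the upper semicontinuous $f\colon X\to\R$ with $f/\kappa$ bounded. For $h=(h_1,\dots,h_d)$ we abbreviate $\oplus h(y):=\sum_{i=1}^d h_i(y_i)$. The interval $[0,\infty]$ carries its usual compact topology.

Besides elementary integration theory, we use the following textbook facts, in which $E$ is Polish and $\nu^n,\nu\in\mathcal P(E)$.
\begin{itemize}
\item[(a)] \emph{Separation} \citep[Theorem 11.3]{Roc}. If $K,Q\subset\R^m$ are nonempty, convex and disjoint, there is $a\ne0$ with $a\cdot v\le a\cdot q$ for all $v\in K$ and $q\in Q$.
\item[(b)] \emph{Portmanteau theorem} \citep[Theorem 2.1]{Bil}. One has $\nu^n\to\nu$ weakly if and only if $\liminf_n\nu^n(O)\ge\nu(O)$ for all open $O$. In that case $\liminf_n\int w\,d\nu^n\ge\int w\,d\nu$ for all lower semicontinuous $w\ge0$, by Fatou's lemma applied to $\int_0^\infty\nu^n(w>s)\,ds$.
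\item[(c)] \emph{Prokhorov's theorem} \citep[Theorems 5.1 and 5.2]{Bil}. Weakly convergent sequences in $\mathcal P(E)$ are tight, and tight sequences have weakly convergent subsequences.
\item[(d)] \emph{Countably many tests suffice.} There is a countable set $T(E)\subset C_b(E)$ such that $\nu^n\to\nu$ weakly whenever $\liminf_n\int t\,d\nu^n\ge\int t\,d\nu$ for all $t\in T(E)$. The Appendix derives this from (b).
\end{itemize}

The following result is Theorem~1 of \citet{EKP}, without their additional assumption that $\kappa$ has compact sublevel sets or that all $X_i$ are Euclidean.

\begin{theorem}\label{thm:main}
Let $f\in U_\kappa(X)$, and let $\varphi\colon[0,\infty]\to[0,\infty]$ be convex and lower semicontinuous with $\varphi(0)=0$ and $\varphi(\infty)=\infty$. Put $\varphi^\ast(\lambda):=\sup_{0\le r<\infty}\{\lambda r-\varphi(r)\}$. Then
\begin{align}
&\max_{\mu\in\Pi(\bar\mu_1,\dots,\bar\mu_d)}\Big\{\int_X f\,d\mu-\varphi(d_c(\bar\mu,\mu))\Big\}\label{eq:main}\\
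&=\inf_{\substack{\lambda\ge0\\ h_i\in C_{\kappa_i}(X_i)}}\Big\{\varphi^\ast(\lambda)+\sum_{i=1}^d\int_{X_i}h_i\,d\bar\mu_i+\int_X\sup_{y\in X}\big[f(y)-\oplus h(y)-\lambda c(x,y)\big]\,\bar\mu(dx)\Big\}.\notag
\end{align}
In particular, the maximum is attained.
\end{theorem}

\begin{proof}
Denote the inner supremum by $s_{\lambda,h}(x)$, the expression minimized on the right by $J(\lambda,h)$, and its infimum by $D$. As a supremum of continuous functions, $s_{\lambda,h}$ is lower semicontinuous, and it dominates the $\bar\mu$-integrable function $f-\oplus h$. Since also $\varphi^\ast\ge0$, the value $J(\lambda,h)\in(-\infty,\infty]$ is well defined. Note that $\varphi$ is nondecreasing, because it is convex and minimal at $0$, and $\varphi(\infty)=\infty$.

Replacing $f$ by $f-M\kappa$ and each $h_i$ by $h_i-M\kappa_i$ lowers both objectives in \eqref{eq:main} by the constant $M\int\kappa\,d\bar\mu$. We may therefore assume that $f\le0$.

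\medskip
1) \emph{Weak duality.} Let $\mu\in\Pi(\bar\mu_1,\dots,\bar\mu_d)$ and $r:=d_c(\bar\mu,\mu)$. We claim that
\begin{equation}\label{eq:weak}
\int_X f\,d\mu-\varphi(d_c(\bar\mu,\mu))\le D .
\end{equation}
We may suppose $\varphi(r)<\infty$, so that $r<\infty$. Integrate the inequality $f(y)\le\oplus h(y)+s_{\lambda,h}(x)+\lambda c(x,y)$ against any $\pi\in\Pi(\bar\mu,\mu)$ of finite cost, and take the infimum over $\pi$. This gives
\[
\int_X f\,d\mu\le\sum_{i=1}^d\int_{X_i}h_i\,d\bar\mu_i+\int_X s_{\lambda,h}\,d\bar\mu+\lambda r\le J(\lambda,h)+\varphi(r),
\]
and \eqref{eq:weak} follows. The choice $\mu=\bar\mu$ shows $\int f\,d\bar\mu\le D\le J(0,0)\le0$, so $D$ is finite.

\medskip
2) \emph{Separation.} Let $u_1,u_2,\dots$ be a list of the following functions of $(x,y)\in X\times X$:
\[
t(x)-\int_X t\,d\bar\mu\quad\big(t\in T(X)\big),\qquad
t(y_i)-\int_{X_i}t\,d\bar\mu_i\quad\big(t\in T(X_i),\ 1\le i\le d\big).
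\]
We claim that for every $n$ there are $\pi^n\in\mathcal P(X\times X)$ and $r_n\in[0,\infty)$ such that
\begin{equation}\label{eq:approx}
\begin{gathered}
\int f(y)\,\pi^n(dx,dy)>D+\varphi(r_n)-\frac1n,\qquad
\int c\,d\pi^n<r_n+\frac1n,\\
\int u_k\,d\pi^n>-\frac1n\quad\text{for }k=1,\dots,n.
\end{gathered}
\end{equation}
Let $Q:=(-\frac1n,\infty)^{n+2}$, and let $K\subset\R^{n+2}$ be the convex hull of the vectors
\[
v(x,y,r):=\big(f(y)-\varphi(r)-D,\ r-c(x,y),\ u_1(x,y),\dots,u_n(x,y)\big),
\]
where $x,y\in X$ and $\varphi(r)<\infty$. If a convex combination $\sum_jp_j\,v(x^j,y^j,r^j)$ lies in $Q$, then $\pi^n:=\sum_jp_j\delta_{(x^j,y^j)}$ and $r_n:=\sum_jp_jr^j$ satisfy \eqref{eq:approx}, by convexity of $\varphi$.

Suppose instead that $K\cap Q=\emptyset$, and take $a=(\alpha,\lambda,a_1,\dots,a_n)\ne0$ as in (a). Since $a\cdot q$ is bounded below on $Q$, all entries of $a$ are nonnegative. Hence $\inf_{q\in Q}a\cdot q=-\varepsilon$ with $\varepsilon:=\|a\|_1/n>0$. By the form of the $u_k$, we can write
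\[
\sum_{k=1}^na_ku_k(x,y)=-g(x)-\oplus h(y)
\]
with $g\in C_b(X)$, $h_i\in C_b(X_i)$ and $\int g\,d\bar\mu=\int h_i\,d\bar\mu_i=0$. The inequality $a\cdot v(x,y,r)\le-\varepsilon$ now reads
\begin{equation}\label{eq:pointwise}
\alpha\big(f(y)-\varphi(r)-D\big)+\lambda\big(r-c(x,y)\big)-\oplus h(y)\le g(x)-\varepsilon .
\end{equation}
If $\alpha$ were zero, then setting $y=x$ and $r=0$ and integrating against $\bar\mu$ would give $0\le-\varepsilon$. So $\alpha>0$, and after rescaling $a$ we may assume $\alpha=1$. Taking the supremum over $r$ and $y$ in \eqref{eq:pointwise} yields
\[
\varphi^\ast(\lambda)+s_{\lambda,h}(x)\le D+g(x)-\varepsilon\qquad\text{for all }x\in X.
\]
Integration against $\bar\mu$ gives $J(\lambda,h)\le D-\varepsilon$, contrary to the definition of $D$. This proves the claim.

\medskip
3) \emph{Passage to the limit.} By \eqref{eq:approx} and (d), the $d+1$ marginals of $\pi^n$ on $X\times X_1\times\dots\times X_d$ converge weakly to $\bar\mu,\bar\mu_1,\dots,\bar\mu_d$. Each of these sequences of marginals is tight by (c). Since a product of compact sets is compact, $(\pi^n)$ is tight as well. Along a subsequence, therefore, $\pi^n\to\pi$ weakly and $r_n\to r\in[0,\infty]$. The projections are continuous, so $\pi\in\Pi(\bar\mu,\mu^\star)$ for some $\mu^\star\in\Pi(\bar\mu_1,\dots,\bar\mu_d)$.

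Apply (b) to $c$ and to $-f$ along this subsequence. In view of \eqref{eq:approx}, we obtain $d_c(\bar\mu,\mu^\star)\le\int c\,d\pi\le r$ and
\[
\int_X f\,d\mu^\star\ge D+\liminf_n\varphi(r_n)\ge D+\varphi(r)\ge D+\varphi(d_c(\bar\mu,\mu^\star)),
\]
since $\varphi$ is lower semicontinuous and nondecreasing. Thus $\mu^\star$ attains equality in \eqref{eq:weak}.
\end{proof}

The first corollary is the form of the theorem used for risk aggregation by \citet{EKP}.

\begin{corollary}
Let $f\in U_\kappa(X)$ and $\rho\in[0,\infty)$. Then the maximum of $\int f\,d\mu$ over all $\mu\in\Pi(\bar\mu_1,\dots,\bar\mu_d)$ with $d_c(\bar\mu,\mu)\le\rho$ exists. It equals the right-hand side of \eqref{eq:main} with $\rho\lambda$ in place of $\varphi^\ast(\lambda)$.
\end{corollary}

\begin{proof}
Take $\varphi=0$ on $[0,\rho]$ and $\varphi=\infty$ on $(\rho,\infty]$.
\end{proof}

The second is the multi-marginal transport duality, compare \citet{Kel}, which the proof above establishes along the way.

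\begin{corollary}\label{cor:MOT}
If $f\in U_\kappa(X)$, then
\[
\max_{\mu\in\Pi(\bar\mu_1,\dots,\bar\mu_d)}\int_X f\,d\mu=\inf\Big\{\sum_{i=1}^d\int_{X_i}h_i\,d\bar\mu_i: h_i\in C_{\kappa_i}(X_i),\ \oplus h\ge f\Big\}.
\]
\end{corollary}

\begin{proof}
Take $c=0$ and $\rho=0$ in the previous corollary. The inner supremum is then a constant. When it is finite, adding it to $h_1$ gives $\sup(f-\oplus h)=0$ and leaves the dual objective unchanged. This proves ``$\ge$'', and ``$\le$'' follows by integrating $f\le\oplus h$.
\end{proof}

\begin{remark}
The lower bound on $f/\kappa$ was needed only to ensure $\int f\,d\bar\mu>-\infty$. The same proof thus covers every upper semicontinuous, $\bar\mu$-integrable $f\colon X\to\R$ for which $f/\kappa$ is bounded above.
\end{remark}

\subsection{Approximation with neural networks}
\label{ssec:networks}

\citet{EKP} use a universal approximation theorem to justify neural networks in a penalized version of the dual problem. For real marginals, the proof above gives a corresponding statement for the dual problem itself. Let $\mathfrak N$ be the set of ReLU networks on $\R$ with one hidden layer of arbitrary finite width, that is, of all functions $z\mapsto b_0+\sum_{j=1}^m w_j\max\{0,a_jz+b_j\}$.

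\begin{proposition}
In the setting of Theorem~\ref{thm:main}, let $X_i=\R$ and $\kappa_i(z)=1+|z|$ for all $i$. Then the infimum in \eqref{eq:main} does not change if it is restricted to $h_1,\dots,h_d\in\mathfrak N$.
\end{proposition}

\begin{proof}
The set $\mathfrak N$ is the vector space of continuous piecewise affine functions with finitely many pieces. It lies in $C_{\kappa_i}(\R)$, and it contains $\kappa_i$ and the constants. It also contains the set $T(\R)$ of the Appendix, if we use the usual metric and the base of bounded open intervals with rational endpoints. So the shift by $M\kappa_i$ preserves $\mathfrak N$, and the functions $h_i$ constructed in Step~2 belong to $\mathfrak N$. The proof of Theorem~\ref{thm:main} therefore applies word for word with $D$ defined as the restricted infimum.
\end{proof}

\appendix
\section{Appendix}

\subsection{A countable family of test functions}

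For completeness, we recall the standard proof of fact (d).

\begin{proof}
Fix a compatible metric and a countable base of $E$. For each finite union $G$ of base sets and each integer $k\ge1$, put
\[
t_{G,k}(z):=\min\{1,\,k\operatorname{dist}(z,E\setminus G)\},
\]
with $t_{E,k}:=1$. These functions form a countable set $T(E)\subset C_b(E)$, and $t_{G,k}$ increases to the indicator function of $G$ as $k\to\infty$. Suppose that $\liminf_n\int t\,d\nu^n\ge\int t\,d\nu$ for all $t\in T(E)$. If $O$ is open and $G\subset O$, then
\[
\liminf_n\nu^n(O)\ge\liminf_n\int t_{G,k}\,d\nu^n\ge\int t_{G,k}\,d\nu .
\]
Letting $k\to\infty$ and then $G\uparrow O$ gives $\liminf_n\nu^n(O)\ge\nu(O)$. By (b), $\nu^n\to\nu$ weakly.
\end{proof}

\end{document}
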